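# Reducing *H*-Differentiable Complementarity Problems with the Row-P₀-Property to Linear Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tawhid and Gowda showed that, when an $H$-differential of $f$ has the row-$\mathbf P_0$-property, suitable stationary points of a merit function solve the complementarity problem of $f$. We show that the same property, assumed for the union of the $H$-differentials, reduces the nonsmooth problem to linear complementarity problems (LCPs) with $\mathbf P$-matrices.

In the first result, $f$ is a black box on the unit cube. The rows of its $H$-differentials lie in given convex hulls of $m$ vectors, or zonotopes with $m$ generators, which are bounded by $L$ and have the row-$\mathbf P_0$-property. Put $S=n+m+\log(2L/\varepsilon)$. A randomized real-arithmetic algorithm finds an $\varepsilon$-solution with $S^{O(\log(n+1))}$ operations, evaluations of $f$, and calls to a solver for $\mathbf P$-matrix LCPs of order polynomial in $S$.

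In the second result, no enclosure is given, and each of $n$ parties knows one component of $f$. With unrestricted local computation, polynomially many $\mathbf P$-matrix LCPs and polynomially many communicated bits suffice. Under a uniform row-$\mathbf P$-property, both results extend to the nonnegative orthant.

**Keywords:** $H$-differentiability, nonlinear complementarity problem, row-$\mathbf P$-property, $\mathbf P$-matrix, quasi-polynomial reduction, communication complexity

## 1. Introduction

In [17], Tawhid and Gowda studied the nonlinear complementarity problem NCP($f$),
$$x\ge 0,\qquad f(x)\ge 0,\qquad \langle f(x),x\rangle=0,$$
for a function that is $H$-differentiable in the sense of Gowda and Ravindran [11]. Their Theorems 7, 8 and 10 identify suitable stationary points of a merit function with solutions. The hypothesis is that every matrix assembled row by row from an $H$-differential is a $\mathbf P_0$-matrix (or $\mathbf P$-matrix). These theorems do not say how much work it takes to reach a solution.

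Already for affine $f$, the problem contains the LCP with a $\mathbf P$-matrix, here called a **P**-LCP, for which no polynomial algorithm is known. We therefore ask how much harder the nonsmooth problem is than the linear one. We work on the unit cube, with residual $\varepsilon$ and rows bounded by $L$, and give two answers.

In the first (Theorem 2), an explicit enclosure of the $H$-differentials with the row-$\mathbf P_0$-property is given, such as a finite set of matrices or an interval matrix. The function can only be evaluated, and it need not be convex, semismooth or piecewise affine. We give a randomized real-arithmetic reduction to **P**-LCPs of polynomial order. Its total cost is quasi-polynomial in the size of the enclosure and in $\log(L/\varepsilon)$.

In the second (Theorem 3), the union of the $H$-differentials is an arbitrary bounded set with the row-$\mathbf P_0$-property, and nobody knows it. Each component $f_i$ is held by a different party, whose local computation is unrestricted. Then polynomially many **P**-LCPs suffice, and the total communication is polynomial in $n$ and $\log(L/\varepsilon)$. Section 8 transfers both results to NCP($f$) under a uniform row-$\mathbf P$-property.

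The closest earlier reductions concern explicit piecewise affine systems. Borzechowski et al. [4] reduce generalized LCPs with the $\mathbf P$-property, and certain systems of max and min equations, to the **P**-LCP. The size of their LCP grows with the number of max and min operations. The paper [19] treats one particular system with exponentially many breakpoints. The functions considered here may have no finite description at all.

One special enclosure, that of maximum-norm nonexpansive maps, is much better understood. Chen, Li and Yannakakis [5] solved this case with polynomially many evaluations, and OpenAI has since given a polynomial-time algorithm; see Fearnley's exposition [9]. We do not improve on that case. For general enclosures we know of no earlier reduction to linear problems at subexponential cost.

Both of our proofs build on Clarkson's algorithms [6], which Gärtner et al. [10] applied to generalized LCPs. Section 7 uses his reweighting method twice. Section 5 is modelled on his recursive method, and its logarithmic depth recalls Parys's algorithm for parity games [15]. In that section the constraints are only guesses about $f$, and evaluations may refute them while the recursion runs. The main new step is Theorem 1, which shows that $n+2$ rounds per level still suffice. The one-dimensional search in Section 6 is similar in spirit to the lists of candidate positions in [20].

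## 2. Preliminaries

We write $\|\cdot\|$ for the maximum norm of a column vector and $\|\cdot\|_1$ for the sum norm of a row vector. The $i$th unit row vector is $e_i$. Throughout, $X=[0,1]^n$, $L\ge1$ and $0<\varepsilon\le1$.

The box constrained problem BCP($f$) asks for $x\in X$ such that, for every $i$,
$$x_i>0\ \Rightarrow\ f_i(x)\le0,\qquad\quad x_i<1\ \Rightarrow\ f_i(x)\ge0. \tag{1}$$
Its solutions are the zeros of
$$\Phi_i(x)=\min\{x_i,\max\{f_i(x),x_i-1\}\},\qquad i=1,\dots,n. \tag{2}$$
An *$\varepsilon$-solution* is a point $x\in X$ with $\|\Phi(x)\|\le\varepsilon$.

If $f$ is continuous, a solution exists by Brouwer's theorem. By (1), it is unique if $f$ is a *$\mathbf P$-function*, meaning that for $x\neq x'$ some index satisfies $(x_i-x_i')(f_i(x)-f_i(x'))>0$.

**Definition 1** ([11]). A nonempty set $T_f(x)$ of matrices is an *$H$-differential* of $f$ at $x$ if each sequence $x^k\to x$ has a subsequence along which
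$$f(x^k)-f(x)-A(x^k-x)=o(\|x^k-x\|)$$
for some $A\in T_f(x)$. If such a set exists, $f$ is *$H$-differentiable*, and hence continuous, at $x$.

A set $\mathcal C$ of matrices has the *row-$\mathbf P_0$-property* if every matrix whose $i$th row is, for each $i$, the $i$th row of some member of $\mathcal C$ has nonnegative principal minors. We use the following characterization.

**Proposition 1** ([16]; [17, Proposition 1]). *The set $\mathcal C$ has the row-$\mathbf P_0$-property if and only if for every $d\ne0$ there is an index $i$ such that $d_i\ne0$ and $d_i(Ad)_i\ge0$ for all $A\in\mathcal C$.*

In particular, the property is kept when each set of $i$th rows is replaced by its closed convex hull.

**Definition 2.** Let $f$ be defined near $X$, with an $H$-differential $T_f(x)$ at each $x\in X$. An *enclosure* for $f$ is a tuple $\mathcal C=(C_1,\dots,C_n)$ of compact convex sets such that $C_i$ contains the $i$th row of every $A\in T_f(x)$, $x\in X$. We identify $\mathcal C$ with the set of matrices whose $i$th row lies in $C_i$ for all $i$.

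The enclosure is *explicit, of size $m$ and bound $L$*, if each $C_i$ is given in one of two forms:

- the convex hull of $m$ vectors, each of sum norm at most $L$;
- a zonotope $c_i+\sum_{j=1}^m[-1,1]\,g_{ij}$ with $\|c_i\|_1+\sum_j\|g_{ij}\|_1\le L$.

A tuple of row sets has *modulus* $\mu>0$ if for every $d\ne0$ there is an index $i$ with
$$d_i\ne0\quad\text{and}\quad \operatorname{sgn}(d_i)\,ad\ge\mu\|d\|\quad\text{for all }a\in C_i .$$

**Example 1.** Suppose that all $T_f(x)$ lie in the convex hull of $m$ given matrices with the row-$\mathbf P_0$-property. The rows of these matrices define an explicit enclosure with that property. The case $m=1$ is the affine one.

**Example 2.** An interval matrix consisting of $\mathbf P_0$-matrices has zonotopes as row sets, with $g_{ij}$ a multiple of $e_j$. This covers locally Lipschitzian functions whose generalized Jacobians lie in such an interval matrix.

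**Example 3.** Let $f(x)=x-g(x)$ with $g$ nonexpansive in the maximum norm. We may take $C_i=\operatorname{co}\{e_i\pm e_j:1\le j\le n\}$. An index maximizing $|d_i|$ serves in Proposition 1.

Given $\mathcal C$, put
$$\kappa_i(d)=\min_{a\in C_i}ad,\qquad\text{so that}\qquad \kappa_i(d+d')\ge\kappa_i(d)+\kappa_i(d'). \tag{3}$$
We call a real function $u$ *$C_i$-controlled* if
$$u(x')-u(x)\ge\kappa_i(x'-x) \tag{4}$$
for all $x,x'$ in its domain. This property is preserved by finite maxima, finite minima and the addition of constants.

**Lemma 1.** *If $\mathcal C$ is an enclosure for $f$, then $f_i$ is $C_i$-controlled on $X$.*

**Proof:** Put $d=x'-x$. The function $t\mapsto f_i(x+td)$ is continuous on $[0,1]$. Apply Definition 1 to a sequence that realizes its lower right Dini derivative at $t<1$. That derivative then equals $ad$ for some $a\in C_i$, so it is at least $\kappa_i(d)$. This gives (4). □

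If $\mathcal C$ has modulus $\mu$, any two distinct points can be named $x,x'$ in such a way that, for some $i$,
$$x_i'>x_i\quad\text{and}\quad\kappa_i(x'-x)\ge\mu\|x'-x\|. \tag{5}$$
Hence a map whose $i$th component is $C_i$-controlled for every $i$ is a $\mathbf P$-function.

We also need a standard fact about sampling. A *polyhedral measure* on $[-1,1]^D$ is a measure of mass at most one with the following form. Its density, relative to the uniform probability, is constant on each of finitely many disjoint convex polyhedra and zero elsewhere. The polyhedra are given by strict or weak linear inequalities.

**Proposition 2.** *Let $\nu$ be a polyhedral measure with density at most $\Delta\ge2$, and let $0<\delta,\eta\le1/2$. There is an $s_0$, polynomial in $D$, $1/\delta$ and $\log(1/\eta)$, with the following property. For any $s\ge s_0$, a randomized algorithm produces a list $R$ of at most $s$ points of positive density such that, with probability at least $1-\eta$,*
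$$\Big|\nu(B)-\frac{|R\cap B|}{s}\Big|\le\frac\delta4\qquad\text{for every open or closed half-space }B. \tag{6}$$
*Its cost is polynomial in $s$, $\log\Delta$ and the total number of inequalities.*

**Proof:** Let there be $k$ polyhedra. For each, the ellipsoid method [12] either certifies that its uniform probability is below $\delta/(32k\Delta)$, or finds a ball inside it whose radius has polynomially bounded logarithm. Ignore the polyhedra of the first kind.

For the others, volumes can be estimated to relative error $O(\delta)$, and nearly uniform points can be drawn, at polynomial cost [8, 13]. Complete $\nu$ to a probability measure by adding a blank outcome. With probability at least $1-\eta/2$, we can then sample within total variation $\delta/8$ of this measure. Draw $s$ times and omit the blanks. Half-spaces have VC-dimension $D+1$, so (6) follows from the uniform convergence theorem of [18]. □

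## 3. From max–min programs to P-LCPs

A *program* computes a map $M:R^n\to R^n$ in finitely many steps. Each step is either an affine combination of $x$ and earlier values, or a *gate* $\max\{u,v\}$ or $\min\{u,v\}$ of two earlier values. A *shift* of the program adds an arbitrary constant to the second argument of each gate. The next lemma is a variant of the construction in [4].

**Lemma 2.** *Suppose that every shift of a program with $k$ gates computes a $\mathbf P$-function on $R^n$. Then BCP($M$) can be written, at polynomial cost, as a **P**-LCP of order $k+2n$.*

**Proof:** Append the $2n$ gates of (2), with $M$ in place of $f$. Give each gate a variable $w$ and a slack $v'$:

- for $\max\{u,v\}$, declare the value to be $u+w$ and put $v'=u+w-v$;
- for $\min\{u,v\}$, declare the value to be $u-w$ and put $v'=v-u+w$.

In both cases, the declared value is correct exactly when $w\ge0$, $v'\ge0$ and $wv'=0$.

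The last gate of component $i$ has declared value $x_i-w$. Requiring this to vanish identifies $x_i$ with the variable of that gate. The vector of slacks then has the form $Nw+q$, and the solutions of LCP($N,q$) correspond one to one to the zeros of (2).

Changing $q$ amounts to shifting the extended program. Let $\widetilde M$ be the shifted version of $M$, and let $x\ne x'$. For some $i$, the differences $x_i-x_i'$ and $\widetilde M_i(x)-\widetilde M_i(x')$ are nonzero and have the same sign. The $i$th outputs of the extended program at $x$ and $x'$ are therefore different. So LCP($N,q'$) has at most one solution for every $q'$.

If $N$ were not a $\mathbf P$-matrix, some $p\neq0$ would satisfy $p_j(Np)_j\le0$ for all $j$ [7]. Then $p^+$ and $p^-$ would be two solutions for $q'=(Np)^+-Np^+$, a contradiction. □

## 4. Regularization of enclosures

Here we pass from the row-$\mathbf P_0$-property to a modulus, and from convex hulls to zonotopes.

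**Lemma 3.** *Let $\mathcal C$ have the row-$\mathbf P_0$-property, with rows of sum norm at most $L$, and let $0<\theta\le1$. Then the sets $C_i+\theta e_i$ have modulus $(\theta/2L)^n$.*

**Proof:** Put $\gamma=\theta/2L$, and let $\|d\|=1$. One of the $n$ intervals $[\gamma^{k+1},\gamma^k)$, $0\le k<n$, contains no $|d_j|$. Write it as $[\gamma t,t)$.

Let $d'$ be obtained from $d$ by setting to zero the entries of absolute value below $\gamma t$. Let $i$ be the index that Proposition 1 provides for $d'$. Then $|d_i|\ge t$, and for every $a\in C_i$,
$$\operatorname{sgn}(d_i)(a+\theta e_i)d\ \ge\ -L\gamma t+\theta t\ =\ \theta t/2\ \ge\ \gamma^n. \qquad □$$

**Lemma 4.** *Let $\mathcal C$ be explicit, of size $m$, bound $L$ and modulus $\mu\le1$. Then one can compute zonotopes $Z_i\supseteq C_i$ of size $m$, bound $3mL$ and modulus $\mu^2/(4L)$.*

**Proof:** Leave unchanged the sets given as zonotopes. If $C_i=\operatorname{co}\{a_1,\dots,a_m\}$, put
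$$\gamma=\frac{\mu}{2mL},\qquad\gamma'=\frac{\gamma}{1-m\gamma},\qquad b_j=a_j-\gamma\sum_ka_k,\qquad Z_i=\sum_j[\gamma',1+\gamma']\,b_j .$$
Since $a_j=b_j+\gamma'\sum_kb_k$, we have $C_i\subseteq Z_i$. Also $\|b_j-a_j\|_1\le\mu/2$ and $\gamma'\le1$, which gives the bound $3mL$.

Suppose that the index $i$ serves for $d$ in the definition of the modulus of $\mathcal C$. Then $\operatorname{sgn}(d_i)\,b_jd\ge\mu\|d\|/2$ for all $j$. Hence every $a\in Z_i$ satisfies
$$\operatorname{sgn}(d_i)\,ad\ge m\gamma\mu\|d\|/2=\mu^2\|d\|/(4L). \qquad □$$

## 5. A recursive search with refutable constraints

In this section we assume the following.

**(Z)** Each $f_i$ is $C_i$-controlled on $X$, where the $C_i$ are zonotopes of size $m$, bound $1$ and modulus $\mu\le1$.

Thus
$$\kappa_i(d)=c_id-\sum_{j=1}^m|g_{ij}d|,$$
and $g_{ij}x\in[-1,1]$ for $x\in X$.

For each pair $(i,j)$, fix finitely many breakpoints in $[-1,1]$, among them $-1$, $0$ and $1$. The open intervals between consecutive breakpoints are the *gaps*. A *test function* for the index $i$ is
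$$\ell_y(x)=c_ix+2y_0+\sum_{j=1}^m\varphi_{y,j}(g_{ij}x). \tag{7}$$
Here $\varphi_{y,j}$ is continuous, vanishes at $0$, and has constant slope $y_{j,J}$ on each gap $J$. The parameter $y=(y_0,(y_{j,J}))$ ranges over a cube $Q_i=[-1,1]^{D_i}$, and we let $D=\max_iD_i$. Every $\ell_y$ is $C_i$-controlled, and $\ell_y(x)$ is affine in $y$.

We regard $y\in Q_i$ as the guess that $f_i\ge0$ wherever $\ell_y\ge0$. The search maintains polyhedra $Y_i\subseteq Q_i$ of guesses that have not been discarded. They are shared by all recursive calls and change only by *cuts*. A cut follows an evaluation with $f_i(x)<0$, and replaces $Y_i$ by
$$\{y\in Y_i:\ell_y(x)<0\}. \tag{8}$$

Call $w\in X$ *feasible* if $f_i(w)\ge0$ whenever $w_i<1$. For a finite set $W$ of feasible points, write $W_i=\{w\in W:w_i<1\}$. Define the set of *violators* of $x$ by
$$V_i(x)=\{y\in Q_i:\ell_y(x)>0\}\ \text{ if }x_i>0,\qquad V_i(x)=\emptyset\ \text{ if }x_i=0 .$$
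Finally, put
$$\delta_h=\frac{2^{-2^h}}{6(n+1)^2},\qquad\text{so that}\qquad\delta_{h+1}=6(n+1)^2\delta_h^2. \tag{9}$$

**Theorem 1.** *Assume (Z). For each $h\ge0$ there is a procedure* $\mathrm{Search}_h(\nu,W)$ *whose input consists of polyhedral measures $\nu_i$ on $Q_i$ and a finite set $W$ of feasible points. If all its samples satisfy (6) with $\delta=\delta_0$, it returns a feasible point $x$ such that, for every $i$:*

(a) *if $x_i>0$, then $\kappa_i(x-w)\le0$ for all $w\in W_i$;*

(b) *if $x_i<1$, then $\kappa_i(x-w)\ge0$ for some $w\in W_i$, or $\ell_y(x)\ge0$ for some $y$ of positive $\nu_i$-density;*

(c) *on return, $\nu_i(V_i(x)\cap Y_i)\le\delta_h$.*

*The procedure takes at most $(n+2)^h(4n/\delta_0+1)$ basic steps. A basic step uses Proposition 2 once for each $i$, solves one **P**-LCP, and evaluates $f$ once.*

**Proof:** We use induction on $h$.

*The case $h=0$.* Choose $s$ as in Proposition 2, such that $r=\delta_0s/2$ is an integer. A basic step draws a fresh list $R_i$ for the restriction of $\nu_i$ to $Y_i$. Let $M_i(x)$ be the maximum of

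- the function $c_ix-2$, which is negative on $X$;
- the functions $\kappa_i(x-w)$, $w\in W_i$;
- the $r$th largest of the numbers $\ell_y(x)$, $y\in R_i$ (omitted if $|R_i|<r$).

We first check that Lemma 2 applies to $M$. Let $\varphi$ be a 1-Lipschitz function on $[-1,1]$ with affine pieces $\lambda_k$ on $[t_k,t_{k+1}]$. Then
$$\varphi(t)=\max_k\min\{\lambda_k(t),\ \varphi(t_k)+t-t_k,\ \varphi(t_{k+1})-t+t_{k+1}\}.$$
Use this formula in (7). Write $-|t|=\min\{t,-t\}$ in $\kappa_i$, and compute the order statistic by a sorting network.

After any shift of this program, each univariate part is still a 1-Lipschitz function of $g_{ij}x$. So the $i$th output is still $C_i$-controlled on $R^n$, and by (5) the shifted map is a $\mathbf P$-function. Thus BCP($M$) is a **P**-LCP of order polynomial in $n$, $m$, $D$, $s$ and $|W|$. Compute its solution $x$, and evaluate $f(x)$.

Suppose that $x_i<1$ and $f_i(x)<0$ for some $i$. By (1), $M_i(x)\ge0$. For $w\in W_i$ we have $\kappa_i(x-w)\le f_i(x)-f_i(w)<0$. So at least $r$ members of $R_i$ satisfy $\ell_y(x)\ge0$. By (6), the cut (8) lowers $\nu_i(Y_i)$ by at least $\delta_0/4$. Make this cut and start another basic step. This can happen at most $4n/\delta_0$ times.

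Otherwise $x$ is feasible, and we return it. Properties (a) and (b) follow from (1) applied to $M$. If $x_i>0$, fewer than $r$ members of $R_i$ lie in $V_i(x)$, so (6) gives (c). If $x_i=0$, (c) is trivial.

*The step from $h$ to $h+1$.* Put $\delta=\delta_h$ and $\lambda=1/(2(n+1)\delta)$. In rounds $l=1,\dots,n+2$, compute
$$x^l=\mathrm{Search}_h\big(\nu^l,\ W\cup\{x^1,\dots,x^{l-1}\}\big).$$
To define $\nu_i^l$, let the *count* of $y\in Q_i$ be the number of $k<l$ with $y\in V_i(x^k)$. Restrict $\nu_i$ to the current $Y_i$, and multiply its density by
$$\tfrac13\ \text{ where the count is }0,\qquad\tfrac\lambda3\ \text{ where the count is }1,\qquad0\ \text{ elsewhere.} \tag{10}$$

Each $V_i(x^k)$ is a half-space within $Q_i$, or is empty. Hence each polyhedron of $\nu_i$ gives rise to at most $n+2$ polyhedra of $\nu_i^l$.

By (c), the members of $Y_i$ that first became violators in a given earlier round have $\nu_i$-mass at most $3\delta$. The mass of $\nu_i^l$ is therefore at most $\frac13+\lambda(n+1)\delta<1$, and the call is legitimate.

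We *claim that two of the points $x^1,\dots,x^{n+2}$ coincide.* Call $(i;k,k',l)$, with $k<k'<l$, a *fork* if
$$x_i^k>0,\quad x_i^{k'}>0,\quad x_i^l<1,\quad\kappa_i(x^k-x^l)>0,\quad\kappa_i(x^{k'}-x^l)>0 .$$

Suppose that the points are distinct, and apply (5) to $x^k$ and $x^{n+2}$ for each $k\le n+1$. Property (a) of the last round excludes the case in which $x_i^{n+2}>x_i^k$ and $\kappa_i(x^{n+2}-x^k)>0$. So for each such $k$ there is an index $i$ with
$$x_i^k>x_i^{n+2}\quad\text{and}\quad\kappa_i(x^k-x^{n+2})>0 .$$
Two values of $k$ share the same index, and this gives a fork.

Take a fork $(i;k,k',l)$ with $l$ least, and apply (b) to round $l$. There are two cases.

*Case (1):* $\ell_y(x^l)\ge0$ for some $y$ of positive $\nu_i^l$-density. By (4), $\ell_y(x^k)>0$ and $\ell_y(x^{k'})>0$. So $y$ has count at least two, which contradicts (10).

*Case (2):* $\kappa_i(x^l-w)\ge0$ for some $w\in W\cup\{x^1,\dots,x^{l-1}\}$ with $w_i<1$. By (3),
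$$\kappa_i(x^k-w)>0\quad\text{and}\quad\kappa_i(x^{k'}-w)>0 .$$
The second inequality shows that $w\ne x^{k'}$. Together with property (a) of round $k'$, it also shows that $w\notin W\cup\{x^1,\dots,x^{k'-1}\}$. Thus $w=x^j$ with $k'<j<l$. Then $(i;k,k',j)$ is a fork, contrary to the choice of $l$.

This proves the claim. We return a point $x$ that occurs twice. It is feasible, and it satisfies (a) because every round was given a set containing $W$.

Property (b), for the original $\nu$ and $W$, holds for every $x^l$ by induction on $l$. The only new possibility is that round $l$ provides $\kappa_i(x^l-x^j)\ge0$ with $j<l$ and $x_i^j<1$. In that event, (3) and (4) show that the $w$ or $y$ that serves for $x^j$ also serves for $x^l$.

Finally, every $y\in V_i(x)\cap Y_i$ was a violator in at least two rounds. By (c) and (10), the members of $Y_i$ whose second violation occurred in a given round have $\nu_i$-mass at most $3\delta/\lambda$. There are $n+1$ possible rounds, so
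$$\nu_i(V_i(x)\cap Y_i)\le(n+1)\frac{3\delta}{\lambda}=6(n+1)^2\delta^2=\delta_{h+1}. \qquad □$$

## 6. The reduction under an explicit enclosure

Under (Z), BCP($f$) has a unique solution $z$. We first show that a deep enough search either approximates $z$ or locates one of the numbers $g_{ij}z$, although it does not reveal which.

**Lemma 5.** *Assume (Z). Let $0<\rho\le1$, $\tau=\mu\rho/6$ and $2^h\ge D\log_2(2/\tau)$. Start from $Y_i=Q_i$, uniform probabilities $\nu_i$ and $W=\emptyset$, and let $x$ be returned as in Theorem 1. Then either $\|x-z\|\le\rho$, or there is a pair $(i,j)$ for which $g_{ij}x$ and $g_{ij}z$ lie in a common gap of length greater than $\tau/m$.*

**Proof:** Suppose that neither alternative holds, and apply (5) to $x$ and $z$.

We cannot have both $z_i>x_i$ and $\kappa_i(z-x)>0$. Indeed, (4) would give $f_i(z)>f_i(x)$, whereas (1) and the feasibility of $x$ give $f_i(z)\le0\le f_i(x)$. Hence there is an index $i$ with
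$$x_i>z_i\quad\text{and}\quad\kappa_i(x-z)>6\tau .$$
In particular, $x_i>0$ and $f_i(z)\ge0$.

Let $\psi_j$ be the piecewise affine interpolant of $t\mapsto-|t-g_{ij}z|$ at the breakpoints of $(i,j)$, and put
$$\ell^*(u)=c_i(u-z)+\sum_j\psi_j(g_{ij}u).$$
Since $0$ is a breakpoint, $\ell^*$ is a test function $\ell_{y^*}$ with $2y_0^*=\kappa_i(-z)\in[-1,1]$. By concavity and (4),
$$\ell^*(u)\le\kappa_i(u-z)\le f_i(u)\qquad\text{for all }u\in X. \tag{11}$$

The interpolant $\psi_j$ is exact outside the gap containing $g_{ij}z$, if there is one. On that gap its error is at most the length of the gap. As the second alternative fails,
$$\ell^*(x)\ge\kappa_i(x-z)-\tau>5\tau. \tag{12}$$

Let $U$ consist of those $y\in Q_i$ whose slopes are within $\tau$ of the slopes of $y^*$ and for which $y_0^*-2\tau\le y_0\le y_0^*-\tau$. Then $\nu_i(U)\ge(\tau/2)^D>\delta_h$. Since $\sum_j|g_{ij}u|\le1$ on $X$, every $y\in U$ satisfies
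$$\ell^*-5\tau\le\ell_y\le\ell^*-\tau\quad\text{on }X .$$
By (11), no cut removes a point of $U$. By (12), $U\subseteq V_i(x)$. This contradicts Theorem 1(c). □

We now state the main result. Cost is measured in real arithmetic, with access to random numbers and to a solver that returns the exact solution of a **P**-LCP.

**Theorem 2.** *Suppose that $f$ is $H$-differentiable at every point of $X$. Suppose also that we are given an explicit enclosure for $f$, of size $m$ and bound $L$, with the row-$\mathbf P_0$-property. Put $S=n+m+\log(2L/\varepsilon)$. Then a randomized algorithm finds an $\varepsilon$-solution of BCP($f$) with probability at least $2/3$, using*
$$S^{O(\log(n+1))}$$
*arithmetic operations, evaluations of $f$, and calls to the **P**-LCP solver. Each LCP has order polynomial in $S$.*

**Proof:** Replace $f$ by $f(x)+(\varepsilon/2)x$. Apply Lemmas 1, 3 and 4, and divide the function and the zonotopes by the resulting bound. The new function satisfies (Z), with $\log(1/\mu)$ polynomial in $S$. Let $z$ be its solution.

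The residual $\Phi$ of the original problem is $L$-Lipschitz, and $\|\Phi(z)\|\le\varepsilon/2$. It therefore suffices to produce a short list of points, one of which lies within $\rho=\varepsilon/(2L)$ of $z$. We then output the point of least residual.

Put $\tau=\mu\rho/6$ and $K=8nm$. For each pair $(i,j)$ we keep a piecewise constant weight function on $[-1,1]$, initially equal to $1/2$. A *stage* has three steps.

1. For each $(i,j)$, divide $[-1,1]$ into $K$ intervals of equal weight. Take their endpoints and $0$ as the breakpoints. Then $D\le1+m(K+1)$.
2. Run the search of Lemma 5 afresh, with the least admissible $h$. Add its output $x$ to the list.
3. For each $(i,j)$, double the weight on the gap containing $g_{ij}x$, if there is one.

After $t$ stages, each total weight is at most $(1+1/K)^t\le e^{t/(8nm)}$.

Suppose that none of the $t$ outputs lies within $\rho$ of $z$. Then some pair $(i,j)$ occurs in the second alternative of Lemma 5 in at least $t/(nm)$ stages. In each of these stages, the doubled gap contains one of the two intervals of length $\tau/(2m)$ that have $g_{ij}z$ as an endpoint. One of these two intervals is therefore doubled at least $t/(2nm)$ times, and
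$$\frac{\tau}{4m}\,2^{t/(2nm)}\le e^{t/(8nm)} .$$
This forces $t<5nm\ln(4m/\tau)$. So polynomially many stages suffice.

It remains to count the work. Since $2^h$ is polynomial in $S$, we have $(n+2)^h=S^{O(\log(n+1))}$. By Theorem 1, the number of basic steps obeys a bound $B$ of the same form.

Every measure that occurs has at most $(n+2)^h$ polyhedra, each with at most $2D+h(n+2)+B$ inequalities. Its density is at most $\prod_{k<h}\delta_k^{-1}$, and the logarithm of this product is polynomial in $S$. Use Proposition 2 with $\eta=1/(3nB)$. Each sample then costs $S^{O(\log(n+1))}$ operations, and all samples satisfy (6) with probability at least $2/3$. If they do not, we abort as soon as a step cannot be executed or the stated bounds are exceeded.

Finally, $s$ is polynomial in $S$ and $|W|\le h(n+1)$. So every LCP has order polynomial in $S$. □

**Remarks.** The search uses only the signs of the components of the regularized function. The values of $f$ are needed only to choose the output. Success can be checked from the residual, so repetition reduces the failure probability.

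The exponentially small modulus in Lemma 3 does no harm, because only its logarithm enters the cost. This is why no condition number appears in Theorem 2.

## 7. The reduction when no enclosure is given

We now let the $H$-differentials form an arbitrary bounded set, and we distribute the input. Party $i$ knows the function $f_i$ and may compute with it without restriction. Only $n$, $L$ and $\varepsilon$ are common knowledge.

This is the usual setting for equilibrium computation by players who know only their own payoffs. For general games it requires exponential communication [3]. If an enclosure were common knowledge, the admissible inputs would form a product set, as in the classical argument of [1]. Here they do not, because the row-$\mathbf P_0$-property couples the parties.

We need Clarkson's reweighting argument [6, 10] in the following form. It has been used for distributed linear programming, for example in [2].

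Let $\mathcal H_1,\dots,\mathcal H_k$ be families of at most $N\ge2$ functions each. Every member is a minimum of at most $N$ affine functions. Let $F(x)$ be a fixed continuous function of the $k$ numbers $\max_{\phi\in\mathcal H_j}\phi(x)$. A *subsystem* $F^R$ is obtained by replacing each $\mathcal H_j$ with a nonempty subfamily $R_j$.

**Lemma 6.** *Suppose that BCP($F^R$) has a unique solution for every subsystem. Then BCP($F$) can be solved by solving $O(k\log N)$ subsystems, each with $|R_j|=O(kn\log N)$. Each $R_j$ is chosen using only $\mathcal H_j$ and the solutions of the earlier subsystems.*

**Proof:** Give every function weight one. In each round, choose $R_j$ to meet every set of the form $\{\phi\in\mathcal H_j:\phi(x)>t\}$ that carries more than $1/(2k)$ of the weight of $\mathcal H_j$.

Such sets are determined by the signs of at most $N^2$ affine functions of $(x,t)$, so there are at most $(N^2+1)^{n+1}$ of them. A weighted random sample of size $O(kn\log N)$ meets all the heavy ones with positive probability. Hence a suitable $R_j$ exists.

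Let $x$ solve BCP($F^R$). Call $\phi\in\mathcal H_j$ a violator if $\phi(x)>\max_{\psi\in R_j}\psi(x)$. If there is no violator, then $F(x)=F^R(x)$ and we stop. Otherwise, double the weight of each violator. By the choice of $R_j$, the weight of $\mathcal H_j$ grows by a factor of at most $1+1/(2k)$.

Let $z$ solve BCP($F$), and fix $\phi_j^*\in\mathcal H_j$ attaining the maximum at $z$. Suppose that no $\phi_j^*$ is a violator. Then both $x$ and $z$ solve the subsystem with families $R_j\cup\{\phi_j^*\}$. So $x=z$, and there is no violator at all.

Every round that does not stop therefore doubles the weight of some $\phi_j^*$. After $t$ such rounds, taking the product over $j$ gives
$$2^t\le N^k\big(1+1/(2k)\big)^{kt}\le N^ke^{t/2}.$$
Hence $t\le6k\ln N$. □

**Theorem 3.** *Suppose that $f$ is $H$-differentiable at every point of $X$ and that $\|f(0)\|\le L$. Suppose also that $\bigcup_{x\in X}T_f(x)$ has the row-$\mathbf P_0$-property, with rows of sum norm at most $L$. Then $n$ parties with unrestricted local computation, the $i$th knowing only $f_i$, can find an $\varepsilon$-solution of BCP($f$) by a deterministic protocol with a coordinator who solves **P**-LCPs. The number of LCPs, their encoding lengths, and the total number of bits communicated are polynomial in $n$ and $\log(2L/\varepsilon)$.*

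**Proof:** Put $\tilde f(x)=f(x)+(\varepsilon/2)x$. By Lemma 1, $\tilde f_i$ is Lipschitzian on $X$. Party $i$ forms the closed convex hull $C_i$ of the gradients of $\tilde f_i$ at its points of differentiability in the interior of $X$. By mollification, $\tilde f_i$ is $C_i$-controlled.

By Lemma 1 and separation, $C_i-(\varepsilon/2)e_i$ lies in the closed convex hull of the $i$th rows of $\bigcup_xT_f(x)$. So the members of $C_i$ have sum norm at most $2L$. By Lemma 3, $(C_1,\dots,C_n)$ has modulus $\mu=(\varepsilon/4L)^n$.

Let $\sigma$ be the largest power of $1/2$ such that $n\sigma\le\mu/2$ and $(4L+n+1)\sigma\le\varepsilon/2$. Let $G=X\cap\sigma Z^n$. Let $A_i$ be the set of row vectors in $\sigma Z^n$ that are entrywise within $\sigma$ of some member of $C_i$. The sets $\operatorname{co}A_i$ have modulus $\mu/2$.

For $p\in G$, let $v_{ip}\in\sigma Z$ be within $\sigma$ of $\tilde f_i(p)$. Following McShane's extension formula [14], party $i$ defines
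$$F_i(x)=\max_{p\in G}\ \min_{a\in A_i}\ \big(v_{ip}+a(x-p)\big). \tag{13}$$
For $x\in X$, every inner minimum is at most $\tilde f_i(x)+(n+1)\sigma$, by (4). If $\|x-p\|\le\sigma$, the inner minimum is at least $\tilde f_i(x)-(4L+n+1)\sigma$. Thus $\|F(x)-f(x)\|\le\varepsilon$ on $X$, and the solution of BCP($F$) is an $\varepsilon$-solution of BCP($f$). The sets $G$ and $A_i$ have at most $N$ elements, where $\log N$ is polynomial in $n$ and $\log(2L/\varepsilon)$.

Restrict the outer maxima and the inner minima in (13) to any nonempty subsets, which may depend on $i$ and $p$. The $i$th component remains $\operatorname{co}A_i$-controlled, even after a shift. So every such restriction is a $\mathbf P$-function, and Lemma 2 applies to it.

Apply Lemma 6 to the $n$ outer maxima. This reduces BCP($F$) to $O(n\log N)$ subsystems, each of which has $k=O(n^3\log N)$ inner minima. Apply Lemma 6 again to each subsystem, writing these minima as negatives of maxima. Each subsystem then reduces to $O(k\log N)$ programs of polynomial size, and each program is a **P**-LCP by Lemma 2.

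Every family in either application belongs to a single party, who keeps its weights and chooses its subfamily. For each LCP, the parties send the chosen affine functions, and the coordinator broadcasts the solution. The parties then report whether they have violators.

The affine functions are taken from (13), so they have polynomial encoding length. So does the solution of each LCP, since it is determined by a nonsingular linear system formed from the data of that LCP. □

## 8. The nonlinear complementarity problem under P-conditions

We return to the nonnegative orthant.

**Corollary 1.** *Let $f$ be $H$-differentiable on $R^n$, with $\|f(0)\|\le L$. Suppose that the $i$th rows of all its $H$-differentials lie in a compact convex set $C_i$ of vectors of sum norm at most $L$, and that $(C_1,\dots,C_n)$ has a known modulus $\mu\le1$. Then NCP($f$) has a unique solution $z$, and a point $x\ge0$ with $\|x-z\|\le\varepsilon$ can be found*

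(a) *by the algorithm of Theorem 2, if the sets $C_i$ are given explicitly, with size $m$ and bound $L$;*

(b) *by the protocol of Theorem 3 in general.*

*The bounds are those of the two theorems, with $\log(2L/\varepsilon)$ replaced by $\log(2L/(\mu\varepsilon))$.*

**Proof:** As in Lemma 1, each $f_i$ is $C_i$-controlled on $R^n$. So $f$ is a $\mathbf P$-function, and NCP($f$) has at most one solution.

Put $\beta=2L/\mu$, and let $z$ solve the box constrained problem on $[0,\beta]^n$. If $z\ne0$, the modulus provides an index with $z_i>0$ and
$$\mu\|z\|\le f_i(z)-f_i(0)\le L .$$
The upper bounds are therefore inactive, and $z$ solves NCP($f$).

The function $\hat f(u)=f(\beta u)/\beta$ has the enclosure $(C_1,\dots,C_n)$ on $X$, and $\hat z=z/\beta$ solves BCP($\hat f$). Let $u$ be an $\eta$-solution of this problem, with residual $\Phi(u)$, and put $u'=u-\Phi(u)$. Then $u'\in X$, and (1) holds at $u'$ with the vector $\hat f(u)-\Phi(u)$ in place of the function value. This vector differs from $\hat f(u')$ by at most $(L+1)\eta$.

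Applying (5) and (1) to $u'$ and $\hat z$ gives $\mu\|u'-\hat z\|\le(L+1)\eta$. Hence $\|u-\hat z\|\le3L\eta/\mu$. It remains to take $\eta=\varepsilon\mu^2/(6L^2)$ and $x=\beta u$. □

## Concluding remarks

The row-$\mathbf P_0$-property entered [17] as a condition that excludes spurious stationary points. It also allows the components of a regularized problem to be replaced, one independently of another, by simpler controlled functions without loss of unique solvability. Both of our reductions rest on this freedom.

Neither reduction solves the **P**-LCP itself, and two questions remain open. We do not know whether the quasi-polynomial bound of Theorem 2 can be made polynomial. Nor do we know whether polynomially many evaluations of $f$ suffice when no enclosure is given, since in Theorem 3 each party uses global knowledge of its own component.
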